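# Spillover Tolerance of Distributed Consensus Observers for Dissipative PDE Systems: The Role of Network Size and Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much observation spillover a network of distributed consensus observers can withstand when the number of modes in each observer is fixed. The plant is an unstable dissipative partial differential equation (PDE) with a self-adjoint operator, one actuator and $n\ge2$ simple, controllable slow modes. Each of the $p$ nodes has a scalar sensor, and the gains must stabilize both the slow model and the linearized PDE. The spillover ratio of a sensor is its largest modal coefficient divided by its smallest slow one. The tolerance of a topology is the largest ratio up to which suitable gains exist for every choice of sensors. Up to constants depending on the plant and on $n$, every topology whose nodes all reach the controller is shown to have tolerance at least $\sqrt p$. If the actuator excites a sufficiently dense set of fast modes, the tolerance is at most $p$, and both orders are attained: $\sqrt p$ by a directed star, and $p$ by a directed path or any strongly connected graph. Under the same condition, a tree with $p_\ell$ nodes of depth at least $\ell$ has tolerance $\max_\ell\sqrt{\ell p_\ell}$ up to logarithms of its height. The logarithms disappear unless the tree is very thin. The results are applied to the Kuramoto–Sivashinsky equation (KSE).**

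## I. Introduction

A controller for a dissipative PDE is usually designed on a few slow modes. The sensors also register the neglected fast modes, and this observation spillover can destabilize the loop.

The standard remedy is to retain more modes. Constructive versions are due to Katz and Fridman [2] and to Grüne and Meurer [3], and Natarajan and Paunonen [4] treat general unbounded input and output operators. Residual mode filters [5] and cascaded output observers [6] enlarge a centralized compensator in other ways. The method of [6] is the closest in spirit to this paper, since it suppresses spillover by adding observers. Modal filters [7] use many suitably spread sensors instead. All these methods make the effect of the neglected modes small.

A sensor network (SN) offers a different resource: many small processors linked by a given graph. Consensus filters for PDEs were studied in [8], and existence conditions for distributed observers of finite dimensional plants are given in [9], [10]. Wu and Wang [1] placed a distributed consensus observer (DCO) of the slow modes at each node and passed some of the estimates to one controller. Their gains solve a bilinear matrix inequality (BMI) for the slow model. Stability of the PDE is then concluded when a spectral separation parameter $\varepsilon$ lies below a threshold that depends on the gains. For a given plant, however, $\varepsilon$ can be reduced only by enlarging every observer. This suggests a question that appears not to have been studied: *can more nodes take the place of more modes, and how many are needed on a given topology?*

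We answer this question for the architecture of [1], with one actuator and scalar sensors, under Assumptions 1 and 2 below. The contributions are as follows.

1) Any topology with $C\sigma^2$ nodes that reach the controller can handle all sensors of spillover ratio at most $\sigma$. The sensors may coincide, and $\varepsilon$ need not be small.

2) In the worst case over the sensors, a directed star needs order $\sigma^2$ nodes. A directed path or a strongly connected graph needs order $\sigma$, and no topology does better.

3) For trees, the tolerance is determined by the depth profile, up to logarithms of the height.

Stabilizing two plants with one controller is classically equivalent to constructing a zero-free analytic function [11]. Such functions can be sought as exponentials [12], and the required order can be unbounded [13]. We build on these ideas. What is new is the count of nodes under a graph constraint, uniformly over heterogeneous sensors with infinitely many modes.

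*Notations:* $\mathbb C_+$ is the closed right half-plane, and $\|\cdot\|_\infty$ is the supremum over it. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on the plant, its actuator and $n$. Unnumbered constants may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

## II. Preliminaries and Problem Statement

### A. Description of the PDE system and the SN

On a real Hilbert space $\mathcal H$, consider

$$\dot x=\mathcal Ax+f(x)+bu,\qquad y_i=\langle c_i,x\rangle,\quad i\in\mathcal S=\{1,\dots,p\},\tag{1}$$

where $u$ and $y_i$ are scalar. The operator $\mathcal A$ is self-adjoint, with orthonormal eigenbasis $\phi_k$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The actuator and sensors are given by bounded sequences $b_k=\langle b,\phi_k\rangle$ and $c_{ik}=\langle c_i,\phi_k\rangle$, so point devices are allowed when the eigenfunctions are uniformly bounded.

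Node $j$ sends to node $i$ if $j\in\mathcal N_i$, and the nodes in $\mathcal U\subseteq\mathcal S$ send to the controller. These data form the topology $\mathcal G$. Every node is assumed to have a directed path to $\mathcal U$, since other nodes cannot affect $u$. Let $r$ be the largest number of nodes reachable from a single node, itself included.

A topology is a *forest* if the nodes of $\mathcal U$ send to no node and every other node sends to exactly one, its parent. Every topology contains a spanning forest. The *depth* of a node in a forest is the number of nodes on its path to $\mathcal U$, both ends included. The height $h$ is the largest depth. Put

$$p_\ell=\#\{\text{nodes of depth at least }\ell\},\qquad \Gamma=\max_{1\le\ell\le h}\ell p_\ell .$$

Taking $\ell=1$ and $\ell=\lceil h/2\rceil$ shows that $\Gamma\ge\max\{p,h^2/4\}$.

### B. Modal formulation

*Assumption 1:* We have $n\ge2$, $\lambda_1>\dots>\lambda_n>\lambda_{n+1}$ and $a\triangleq\lambda_1>0>\lambda_{n+1}$. Moreover, $\sum_{k>n}|\lambda_k|^{-1}<\infty$, and $b_k\ne0$ for $k\le n$.

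The next assumption is used only for upper bounds on the tolerance.

*Assumption 2:* There are $\alpha\in(0,1)$, $\beta>0$ and $\nu_0\ge1$ such that each interval $[\nu,\nu+\nu^{1-\alpha}]$ with $\nu\ge\nu_0$ contains some $-\lambda_k$ with $k>n$ and $|b_k|\ge\beta$.

The slow model has matrices $A_s=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$, $B_s=[b_1\ \cdots\ b_n]^T$ and $C_{s,i}=[c_{i1}\ \cdots\ c_{in}]$. The transfer function from $u$ to the spillover at node $i$ is

$$R_i(s)=\sum_{k>n}\frac{c_{ik}b_k}{s-\lambda_k}.$$

Define the *spillover ratio* of sensor $i$ as $\sup_k|c_{ik}|/\min_{k\le n}|c_{ik}|$. It is finite exactly when $(A_s,C_{s,i})$ is observable, as assumed in [1]. After rescaling, a sensor of ratio at most $\sigma$ satisfies

$$|c_{ik}|\ge1\quad(k\le n),\qquad |c_{ik}|\le\sigma\quad(k\ge1).\tag{2}$$

Then $\sigma\ge1$, $\|R_i\|_\infty\le C\sigma$, and $R_i$ vanishes at infinity in $\mathbb C_+$.

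### C. Problem statement

The DCOs and the controller are those of [1], with the edge weights absorbed into the gains:

$$\begin{aligned}\dot{\hat x}_i&=A_s\hat x_i+B_su+L_i(y_i-C_{s,i}\hat x_i)+\sum_{j\in\mathcal N_i}G_{ij}(\hat x_i-\hat x_j),\\ u&=\sum_{i\in\mathcal U}K_i\hat x_i,\qquad \hat x_i\in\mathbb R^n.\end{aligned}\tag{3}$$

The gains are *admissible* if (3) exponentially stabilizes both the slow model and the PDE (1) with $f=0$. The *spillover tolerance* $\sigma^*(\mathcal G)$ is the supremum of those $\sigma>0$ for which every choice of $p$ sensors of ratio at most $\sigma$ has admissible gains. The gains may depend on the sensors. The problem is to determine the order of $\sigma^*(\mathcal G)$.

*Remark 1:* Stability of the slow loop is necessary for the BMI (33) of [1]. For a linear plant it is also sufficient, with a large enough attenuation level. Thus, for a linear plant, admissible gains are the solutions of that BMI which do stabilize the PDE.

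## III. Spillover Tolerance of DCOs-Based Control

Set $K_i=0$ for $i\notin\mathcal U$, and put $\bar K=[K_1\ \cdots\ K_p]$, $K=\sum_iK_i$ and $\bar L=\mathrm{diag}\{L_i\}$. Let $x_s$ be the vector of slow modes. The errors $e_i=\hat x_i-x_s$ obey $\dot e=Fe+\bar Ly_f$, where $y_f$ is the spillover vector. The nonzero blocks of $F$ are

$$F_{ii}=A_s-L_iC_{s,i}+\sum_{j\in\mathcal N_i}G_{ij},\qquad F_{ij}=-G_{ij}\quad(j\in\mathcal N_i).\tag{4}$$

Since $u=Kx_s+\bar Ke$, the slow loop is stable if and only if $F$ and $A_s+B_sK$ are Hurwitz. Let $\chi$ and $\chi_K$ be the characteristic polynomials of $A_s$ and $A_s+B_sK$. Then $\chi_K/\chi=1-K(sI-A_s)^{-1}B_s$. Define

$$T=\bar K(sI-F)^{-1}\bar L,\qquad Q=\frac{\chi}{\chi_K}T,\qquad D=1-\sum_iQ_iR_i .\tag{5}$$

The row $Q$ is the transfer function of the slow loop from $y_f$ to $u$. Let $\mathcal V$ be the form domain of $\mathcal A$, with dual $\mathcal V'$.

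*Lemma 1:* Under Assumption 1, the gains are admissible if and only if the slow loop is stable and $D$ has no zero in $\mathbb C_+$. Admissible gains also make the nonlinear loop locally exponentially stable, provided that $f(0)=0$ and, near the origin,

$$\|f(x)-f(x')\|_{\mathcal V'}\le C(\|x\|+\|x'\|)\|x-x'\|.\tag{6}$$

*Proof:* Assumption 1 gives $b,c_i\in\mathcal V'$. Each coupling term in the closed-loop form is a continuous functional on $\mathcal V$ times an observer coordinate, so the form satisfies Gårding's inequality. The loop therefore generates an analytic semigroup [14, Sec. 3.6] with compact resolvent. It is exponentially stable exactly when it has no eigenvalue in $\mathbb C_+$.

Suppose the slow loop is stable. An eigenvector for $s\in\mathbb C_+$ has $x_k=b_ku/(s-\lambda_k)$ for $k>n$, and its other components are determined by $y_{f,i}=R_i(s)u$. These relations have a nonzero solution exactly when $D(s)=0$.

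A stable semigroup of this type maps $\mathcal V'$ into the state space with norm $O(t^{-1/2}e^{-\delta t})$ for some $\delta>0$. By (6), for small initial states the variation of constants map is a contraction on a small ball in the norm $\sup_te^{\delta t/2}\|\cdot\|$. □

The design is subject to one constraint that no choice of gains can remove. Let the slow loop be stable, and let $\mathbf e_1$ be the first unit vector. By (4), $(aI-F)(1_p\otimes\mathbf e_1)=\bar L\,\mathrm{col}\{c_{i1}\}$, so $\sum_iT_i(a)c_{i1}=K\mathbf e_1$. Also $\chi_K(a)=-K\mathbf e_1b_1\chi'(a)\ne0$. Hence $Q_i(a)=0$ and $\sum_iQ_i'(a)c_{i1}=-1/b_1$. It follows that

$$R_i(a)=\varrho c_{i1}\ \text{ for all }i\quad\Longrightarrow\quad D(a)=1,\quad D'(a)=\varrho/b_1.\tag{7}$$

*Remark 2:* In the situation of (7), Cauchy's estimate gives $\|1-D\|_\infty\ge a|\varrho/b_1|$ for every network. The spillover loop gain then cannot be made small. The designs below let $D$ be large and keep it free of zeros.

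We first remove the observer structure from the problem. A *network filter* is a row $T=J(sI-F)^{-1}\Lambda$ with $n$ states per node, such that:

- $F_{ij}=0$ unless $j=i$ or $j\in\mathcal N_i$, $\Lambda=\mathrm{diag}\{\Lambda_i\}$, and $J_i=0$ for $i\notin\mathcal U$;
- $F$ is Hurwitz and shares no eigenvalue with $A_s$.

Relation (4) is not required.

Let $\mathcal X$ be the space of pairs $(\psi,K)$ with norm $\|\psi\|_\infty+\|K\|$. Here $K\in\mathbb R^{1\times n}$, and $\psi$ is continuous on $\mathbb C_+$, analytic inside, real on the real axis and zero at infinity. Call a pair *good* if $A_s+B_sK$ is Hurwitz and $1-\chi\psi/\chi_K$ has no zero in $\mathbb C_+$. The good pairs form an open set. For a stable scalar filter $g$, put

$$\Phi_i(g)=\big(gR_i,\ [\,g(\lambda_1)c_{i1}\ \cdots\ g(\lambda_n)c_{in}\,]\big)\in\mathcal X .$$

*Lemma 2:* Let Assumption 1 and (2) hold. If $\sum_i\Phi_i(T_i)$ is good for some network filter $T$, then admissible gains exist.

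*Proof:* Let $W=\mathrm{col}\{W_i\}$ solve

$$WA_s=FW+\Lambda\,\mathrm{col}\{C_{s,i}\}.\tag{8}$$

Each $\det W_i$ is a rational function of the free entries of $(F,\Lambda)$. It is not identically zero. Indeed, by observability we can take $F=\mathrm{diag}\{A_s-\Lambda_iC_{s,i}\}$ with spectrum disjoint from that of $A_s$, and then $W_i=I$. A small perturbation therefore makes all $W_i$ invertible and preserves goodness. Set

$$L_i=W_i^{-1}\Lambda_i,\qquad G_{ij}=-W_i^{-1}F_{ij}W_j,\qquad K_i=J_iW_i.$$

By (8), the blocks $W_i^{-1}F_{ij}W_j$ have the form (4), so these gains realize $T$ in (5). The $k$th entry of $K=JW$ is $\sum_iT_i(\lambda_k)c_{ik}$. Lemma 1 now applies. □

This is a nodewise version of the familiar conversion of a compensator to observer form [15].

Fix $\mu>0$ such that $[-2\mu,0)$ contains no eigenvalue of $\mathcal A$. Put $\mathcal I=[-6\mu/5,-4\mu/5]$ and $\mu_0=2\max\{\mu,|\lambda_1|,\dots,|\lambda_n|\}$. Define the low-pass filters

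$$\Theta_0=1,\qquad \Theta_\ell(s)=\big(1+s/(\ell\mu_0)\big)^{-\ell}\quad(\ell\ge1).$$

*Lemma 3:* Let Assumption 1 and (2) hold. For each $i$ and each $\ell\ge0$, there are $N\le C\sigma$ distinct points $t_j\in\mathcal I$ and real weights $w_j$ with $\sum_j|w_j|\le e^{C\sigma}$ that have the following property. If $g=\sum_jw_j/(s-t_j)$, then every pair within distance $e^{-C\sigma}$ of $\Phi_i(\Theta_\ell g)$ is good. The constant does not depend on $\ell$.

*Proof:* See Appendix A. □

In a star, no sensor signal passes through enough nodes to implement this filter. The next lemma allows the other sensors to stand in for it. It adapts the maximal volume argument used for barycentric spanners [16].

*Lemma 4:* Let $X_i$ be more than $q$ bounded subsets of a $q$-dimensional real space. There are an index $i$ and at most $q$ vectors, taken from distinct sets other than $X_i$, such that every element of $X_i$ is a combination of them with coefficients in $[-2,2]$.

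*Proof:* Consider linearly independent families with at most one vector from each set. Among those of maximal size, choose one whose Euclidean volume exceeds half the supremum. Some index $i$ is unused. By maximality, each $v\in X_i$ lies in the span of the family. Replacing one member by $v$ multiplies the volume by the modulus of the corresponding coefficient, which is therefore at most 2. □

*Theorem 1:* Under Assumption 1, every topology satisfies

$$\sigma^*(\mathcal G)\ge c\,r.\tag{9}$$

Moreover, for any spanning forest and any $1\le\ell\le h$,

$$\sigma^*(\mathcal G)\ge c\min\Big\{\sqrt{\ell p_\ell},\ \frac{p_\ell}{\log2\ell}\Big\}.\tag{10}$$

In particular, $\sigma^*(\mathcal G)\ge c\sqrt p$.

*Proof:* Each node uses two scalar states $\xi_j$ and $\eta_j$. Unused states are left unforced, with pole $-\mu$. The states $\eta_j$ accumulate a weighted sum along the spanning forest:

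$$\dot\eta_j=\kappa_j\Big(-\eta_j+v_j\xi_j+\sum_{l\text{ child of }j}\eta_l\Big).$$

The filter output is $\sum_{j\in\mathcal U}\eta_j$. Thus $v_j\xi_j$ reaches the output through the product of the factors $\kappa_l/(s+\kappa_l)$ along its path. Each $\xi_j$ will be a stable, strictly proper filter of one measurement. When some of the $\kappa_l$ tend to infinity, their factors therefore disappear from $T$, uniformly on $\mathbb C_+$ and at $\lambda_1,\dots,\lambda_n$. Since goodness is open, Lemma 2 shows that it suffices to obtain a good pair in this limit.

*Proof of (9).* Let node $i$ reach $r$ nodes, and take $g$ from Lemma 3 with $\ell=0$. If $\sigma\le cr$, then $N\le r$. Choose a tree of $N$ nodes directed away from $i$, and assign one $t_j$ to each of them. Let $\dot\xi_j-t_j\xi_j$ equal $y_i$ at node $i$, and the predecessor's $\xi$ at the other nodes.

The transfer function from $y_i$ to $\xi_j$ is $\prod_l(s-t_l)^{-1}$, taken along the path from $i$ to $j$. By triangularity of their partial fractions, these functions span the same space as the $(s-t_j)^{-1}$. Hence we can choose the $v_j$ so that $\sum_jv_j\xi_j=g\,y_i$. Letting all $\kappa_j\to\infty$ gives the good pair $\Phi_i(g)$.

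*Proof of (10).* Since $r\ge\ell$, (9) allows us to assume $\ell\le C\sigma$. At each node of depth at least $\ell$, take $\dot\xi_j=t_j\xi_j+y_j$ with $t_j\in\mathcal I$. Set $\kappa_j=\ell\mu_0$ at depths $1,\dots,\ell$, and let the other $\kappa_j$ tend to infinity. This produces any sum

$$\sum_{j:\ \text{depth}\,\ge\,\ell}v_j\Psi_j(t_j),\qquad \Psi_j(t)\triangleq\Phi_j\Big(\frac{\Theta_\ell}{s-t}\Big).\tag{11}$$

We show that all $\Psi_j(t)$ lie near one subspace of small dimension. The first component of $\Psi_j(t)$ is

$$\sum_{k>n}\frac{c_{jk}b_k}{t-\lambda_k}\Big(\frac{\Theta_\ell}{s-t}-\frac{\Theta_\ell}{s-\lambda_k}\Big),$$

and the coefficients have absolute sum at most $C\sigma$. It is thus enough to approximate $\Theta_\ell/(s+\nu)$ for $\nu\ge\mu/2$.

Fix an integer $m\ge\sigma$. Let $\omega$ run through $\mu/2,\mu,2\mu,\dots$, up to the first value $\omega_*\ge\ell\mu_02^{m/\ell}$. With $\tau=(1-\omega/\nu)s/(s+\omega)$, we have

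$$\frac1{s+\nu}=\frac{\omega}{\nu(s+\omega)}\sum_{l<m}\tau^l+\frac{\tau^m}{s+\nu}.$$

Use the largest $\omega\le\nu$, and let $s\in\mathbb C_+$. If $\omega<\omega_*$, then $|\tau|\le1/2$. If $\omega=\omega_*$ and $|s|\le\omega_*$, then $|\tau|\le2^{-1/2}$. In the remaining case, $|\tau|\le1$ and $|\Theta_\ell(s)|\le2^{-m}$.

Consequently, each $\Psi_j(t)$ is within $C\sigma2^{-m/2}$ of a vector $\tilde\Psi_j(t)$ whose first component lies in the span of the functions $\Theta_\ell s^l/(s+\omega)^{l+1}$, $l<m$. These vectors lie in a space of dimension

$$q\le Cm(\log2\ell+m/\ell)\le Cm^2 .$$

Suppose $p_\ell>q$, and apply Lemma 4 to the sets $\{\tilde\Psi_j(t):t\in\mathcal I\}$. For the resulting index $i$, take $g$ from Lemma 3. The pair $\Phi_i(\Theta_\ell g)$ is a combination of vectors $\Psi_i(t)$ with total weight at most $e^{C\sigma}$. Replace each by $\tilde\Psi_i(t)$, expand it in the selected vectors $\tilde\Psi_j(t_j)$, and replace these by $\Psi_j(t_j)$. The result has the form (11), and the error is at most

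$$(1+2q)\,e^{C\sigma}\,C\sigma2^{-m/2}.$$

For $m=\lceil C_0\sigma\rceil$ with $C_0$ large, this is below the radius in Lemma 3, so the sum is good. With this $m$, we have $q\le C(\sigma\log2\ell+\sigma^2/\ell)$. Hence $p_\ell>q$ whenever $\sigma$ is at most the right side of (10) with $c$ small. The last assertion is the case $\ell=1$. □

We turn to the converse. Suppose $D$ is real rational of degree at most $d$, has no zeros or poles in $\mathbb C_+$, and satisfies $D(\infty)=1$. For $z>0$,

$$\frac{D'(z)}{D(z)}=\sum_{\text{zeros }s}\mathrm{Re}\frac1{z-s}-\sum_{\text{poles }s}\mathrm{Re}\frac1{z-s},\qquad\Big|\frac{D'(z)}{D(z)}\Big|\le\frac dz,\tag{12}$$

because each summand lies in $(0,1/z)$.

*Theorem 2:* Under Assumptions 1 and 2, every topology satisfies $\sigma^*(\mathcal G)\le Cp$. If $\mathcal G$ is a forest, then

$$\sigma^*(\mathcal G)\le C\big(\sqrt\Gamma+h\log2h\big).\tag{13}$$

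*Proof:* Fix $k_0>n$ with $b_{k_0}\ne0$. Give every node the sensor with $c_{ik}=1$ for $k\le n$, $c_{ik_0}=\sigma$, and all other coefficients zero. Then $D$ has degree at most $n(p+1)+1$. For admissible gains, (7) and (12) yield $\sigma\le Cp$. The proof of (13) is in Appendix B. □

*Corollary 1:* Let Assumptions 1 and 2 hold. If some node reaches all the others, then $\sigma^*(\mathcal G)\asymp p$. Every forest satisfies

$$c\sqrt{\Gamma/\log2h}\le\sigma^*(\mathcal G)\le C\sqrt\Gamma\,\log2h .$$

Every forest with $\Gamma\ge(h\log2h)^2$ satisfies $\sigma^*(\mathcal G)\asymp\sqrt\Gamma$.

*Proof:* The first claim is (9) combined with Theorem 2. The upper bounds for forests follow from (13) and $h\le2\sqrt\Gamma$. For the lower bounds, choose $\ell$ with $\ell p_\ell=\Gamma$. If $\Gamma\ge(\ell\log2\ell)^2$, the minimum in (10) is $\sqrt\Gamma$. Otherwise, take the geometric mean of (10) and the bound $\sigma^*\ge c\ell$ from (9). □

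Corollary 1 gives the following orders as $p\to\infty$. Trees are directed toward the controller.

| Topology | Order of $\sigma^*(\mathcal G)$ |
|---|---|
| Star, or any forest of bounded height | $p^{1/2}$ |
| Complete binary tree | $(p\log p)^{1/2}$ |
| Shortest-path tree of a square grid | $p^{3/4}$ |
| Path with the controller at one end | $p$ |
| Any strongly connected graph | $p$ |

In particular, making the links of a star bidirectional squares the order of its tolerance.

*Remark 3:* Tolerance has a price in disturbance attenuation. For admissible gains, the Borel–Carathéodory inequality applied to $\log D$ gives

$$|D'(a)|\le\frac4a\log\max_{|s-a|\le a/2}|D(s)|.\tag{14}$$

For the coincident sensors in the proof of Theorem 2, (7) then implies $\|Q\|_\infty\ge(e^{c\sigma}-1)/(C\sigma\sqrt p)$. If the $H_\infty$ index of [1] has a positive control weight, every admissible design with polynomially many nodes therefore has an attenuation level at least exponential in $\sigma$.

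## IV. Application to KSE System

Consider the KSE

$$x_t=-\vartheta x_{zzzz}-x_{zz}-xx_z+\delta(z-\pi/4)u$$

on $(0,\pi)$, with $x=x_{zz}=0$ at both ends. These boundary conditions select the sine modes used in [1]. The eigenfunctions are $\sqrt{2/\pi}\sin jz$, with eigenvalues $j^2-\vartheta j^4$.

Assumption 2 holds with $\alpha=1/5$, because every odd mode has an actuator coefficient of modulus $1/\sqrt\pi$. Condition (6) follows from one integration by parts and the embedding $H^2\subset C^1$. Assumption 1 holds with $n=2$, both for the value $\vartheta=0.4$ of [1] and for $\vartheta=1/8$.

Take $\vartheta=1/8$. The slow eigenvalues are $a=2$, at $j=2$, and $7/8$. The first fast eigenvalue is $-9/8$. The parameter of [1] is thus $\varepsilon=16/9$, and the separation required there fails.

A point sensor at distance at least $d$ from $\{0,\pi/2,\pi\}$ has ratio at most $1/\sin d$. By Theorem 1 and Lemma 1, $C/d^2$ two-mode DCOs with such sensors locally stabilize the KSE on any topology. On a path or a strongly connected graph, $C/d$ suffice.

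The order $1/d$ is necessary even for point sensors. Put all of them at $\pi/2-d$, with $0<d\le0.01$. Since $2-j^2+j^4/8=(j^2-4)^2/8$, (7) gives

$$D'(2)=\frac1{\sin2d}\sum_{j\ge3}\frac{8\sin(j\pi/4)\sin(j\pi/2-jd)}{(j^2-4)^2}.$$

The term $j=3$ is below $-0.226$, and the term $j=4$ vanishes. The remaining terms have absolute sum below $0.037$. Hence $D'(2)<-0.094/d$.

For admissible gains, truncating the $R_i$ at a high mode leaves $D$ zero-free, by uniform convergence. Applying the identity in (12) and passing to the limit gives

$$D'(2)\ge-(p+1)-\sum_{j\ge3}\frac8{(j^2-4)^2}>-p-1.42 .$$

Thus $p>0.094/d-1.42$ on every topology. For $d=10^{-3}$ and $p\le92$, no solution of the BMI of [1] exponentially stabilizes the linearized KSE, although every node observes the slow model.

## V. Conclusions

For the single-actuator systems considered here, more nodes can replace more modes in DCOs-based control, at a rate set by the topology. The worst-case spillover tolerance ranges from order $\sqrt p$ to order $p$. On forests it is governed by $\max_\ell\ell p_\ell$.

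The upper bounds rely on the requirement, inherited from [1], that the slow loop be stable. The nonlinear conclusion is local. A logarithmic gap remains for forests with $\Gamma<(h\log2h)^2$, and the exact order for general directed graphs is not determined here.

## Appendix A

*Proof of Lemma 3:* Put $\theta=\mu/(s+\mu)$, $\zeta=1-\theta$, $S=\chi/(s+\mu)^n$ and $P=\Theta_\ell R_i$. On the half-plane $\Pi=\{\mathrm{Re}\,s\ge-3\mu/4\}$, we have $|\theta|\le4$, $|S|\le C$, $|\Theta_\ell|\le2$ and $|P|\le C\sigma$. Also $1/2\le\Theta_\ell(\lambda_k)\le2$ for $k\le n$.

*Step 1: An irrational filter.* Choose $K^0$ with $\chi_{K^0}=(s+\mu)^n$. Let $g_0$ be $\theta^3$ times the polynomial in $\theta$ of degree less than $n$ for which

$$g_0(\lambda_k)\Theta_\ell(\lambda_k)c_{ik}=K^0_k,\qquad k\le n .$$

By (2), its coefficients are bounded by $C$. Hence $\Delta=Sg_0P$ satisfies $|\Delta|\le C_1\sigma|\theta|^2$ on $\Pi$.

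The entire function $\varphi(z)=(1-z-e^{-z})/z^2$ satisfies $|\varphi(z)|\le e^{|z|}$. With $H=P\varphi(\Delta)$, we obtain on $\Pi$

$$1-S(g_0+Sg_0^2H)P=e^{-\Delta},\qquad |H|\le C\sigma e^{C_1\sigma|\theta|^2}.\tag{A1}$$

*Step 2: Truncation at degree $O(\sigma)$.* In the variable $\zeta$, the set $\Pi\cup\{\infty\}$ is the disc $|\zeta+1|\le2$. The function $H$ is continuous on this disc and analytic inside. On its boundary,

$$|\zeta|^2=1+|\theta|^2/2\ge e^{|\theta|^2/8}.$$

Thus $|H\zeta^{-d}|\le C\sigma$ there whenever $d\ge16C_1\sigma$. Let $H_d$ be the Taylor polynomial of $H$ at $\zeta=0$ of degree less than $d$. Then

$$H(\zeta)-H_d(\zeta)=\frac{\zeta^d}{2\pi\mathrm i}\oint_{|\omega+1|=2}\frac{H(\omega)\,d\omega}{\omega^d(\omega-\zeta)}.$$

For $s\in\mathbb C_+$ we have $|\zeta|^2\le1-|\theta|^2$, and so $|\omega-\zeta|\ge|\theta|^2/2$. Therefore

$$|H-H_d|\le C\sigma|\theta|^{-2}e^{-d|\theta|^2/2}.$$

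Set $g_1=g_0+Sg_0^2H_d$. Since $|S^2g_0^2P|\le C\sigma|\theta|^6$, (A1) gives on $\mathbb C_+$

$$|1-Sg_1P-e^{-\Delta}|\le C\sigma^2|\theta|^4e^{-d|\theta|^2/2}\le C(\sigma/d)^2e^{-d|\theta|^2/4}.$$

For $d=\lceil C_2\sigma\rceil$ with $C_2$ large, the right side is at most $|e^{-\Delta}|/2$. Hence $|1-Sg_1P|\ge e^{-C_1\sigma}/2$ on $\mathbb C_+$.

Because $S(\lambda_k)=0$ for $k\le n$, we have $\Phi_i(\Theta_\ell g_1)=(g_1P,K^0)$. Cauchy's estimate on $|\zeta|=1$ bounds the coefficients of $H_d$ by $e^{C\sigma}$. It follows that $|g_1|\le e^{C\sigma}$ for $|s+\mu|\ge\mu/5$. The map $K\mapsto\chi/\chi_K$ is Lipschitz in the supremum norm near $K^0$. All pairs within some radius $\rho\ge e^{-C\sigma}$ of $(g_1P,K^0)$ are therefore good.

*Step 3: Distinct real poles.* The function $g_1$ is a real polynomial in $\theta$ without constant term. For $|s+\mu|\ge\mu$, a region containing $\mathbb C_+$ and all the $\lambda_k$, this gives

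$$g_1(s)=\frac1{2\pi\mathrm i}\oint_{|t+\mu|=\mu/5}\frac{g_1(t)}{s-t}\,dt .$$

Let $t_1,\dots,t_N$ be equally spaced in $\mathcal I$, endpoints included, with Lagrange basis polynomials $\pi_j$. On the contour,

$$\sum_j|\pi_j(t)|\le\frac{(2(N-1))^{N-1}}{(N-1)!}\le(2e)^N,$$

$$\Big|\frac1{s-t}-\sum_j\frac{\pi_j(t)}{s-t_j}\Big|=\frac1{|s-t|}\prod_j\frac{|t-t_j|}{|s-t_j|}\le C2^{-N}.$$

Put $w_j=(2\pi\mathrm i)^{-1}\oint g_1\pi_j\,dt$. These weights are real, $\sum_j|w_j|\le e^{C\sigma}(2e)^N$, and $\|\Phi_i(\Theta_\ell(g-g_1))\|\le e^{C\sigma}2^{-N}$. Some $N\le C\sigma$ makes the last quantity smaller than $\rho/2$. □

## Appendix B

We prove (13) by constructing sensors that force $D=1$ at many points. At these points (12) bounds certain combinations of the $Q_i$. A forest has too few parameters to keep all these combinations small while the $Q_i$ are large. By (7) and (14), however, the $Q_i$ must be large.

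The first lemma supplies a common factor for the sensors. It uses geometrically spaced zeros and poles, in the manner of Newman [17].

*Lemma B1:* Let Assumptions 1 and 2 hold, $L\ge2$ and $1\le M\le C_3L^2$. There are a number $Z\in[2a,L^C]$ and a strictly proper real rational function $R_*$ of degree at most $CL^2$ such that:

- the poles of $R_*$ are simple and lie at fast eigenvalues $\lambda_k$ with $|b_k|\ge\beta$;
- all residues have modulus at most $C$, and $R_*(a)=1$;
- each $z_l=Ze^{l/L}$, $1\le l\le M$, is a double zero, with $|R_*''(z_l)|\ge e^{-CL}$.

*Proof:* Call $\nu$ *available* if $\nu=-\lambda_k$ for some $k>n$ with $|b_k|\ge\beta$. Put $\kappa=\max\{9,1/\alpha\}$ and $J=\lceil C_4L\rceil$, where $C_4\ge4$ is fixed below. By Assumption 2, we can choose available numbers $\nu_j\in[\nu_0j^\kappa,\nu_0(j+\frac12)^\kappa]$ for $1\le j\le J$. Define

$$E_1(s)=\prod_{j=1}^J\frac1{1+s/\nu_j}+\frac{2^{-J}}{1+s/\nu_1}.$$

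Fix $j$, and let $\rho_l=\min\{\nu_l/\nu_j,\nu_j/\nu_l\}$. The residue of the product at $-\nu_j$ has modulus

$$\nu_j\prod_{l<j}\rho_l\prod_{l\ne j}(1-\rho_l)^{-1}.$$

Here $\prod_{l<j}\rho_l\le(j!/j^{j-1})^\kappa\le(ej^{3/2}e^{-j})^\kappa$. Moreover:

- for $l<j$, $1-\rho_l\ge(j-l)/(2j)$;
- for $j<l\le3j$, $1-\rho_l\ge(l-j)/(6j)$;
- for $l>3j$, $\rho_l\le(3j/(2l))^2\le1/4$.

These three ranges give $\prod_{l\ne j}(1-\rho_l)^{-1}\le(2e)^j(3e)^{2j}e^{3j/2}\le e^{8j}$. Since $\kappa\ge9$, the residues of $E_1$ are bounded independently of $j$ and $J$. Also $c\le E_1(a)\le2$, and

$$|E_1(-\nu)|\le2^{1-J}\quad(\nu\ge3\nu_J),\qquad E_1(z)\ge\frac{2^{-J}}{1+z}\quad(z>0).\tag{B1}$$

Put $Z=8M(\nu_J+a)$, so that $(4L)^{1/\alpha}\le Z\le CJ^{\kappa+2}$. By Assumption 2, we can choose available numbers $\nu'_m\in[Ze^{m/(2L)},Ze^{(m+1/2)/(2L)}]$ for $1\le m\le2M$. Define

$$E_2(s)=\prod_{m=1}^{2M}\frac{1-s/z_{\lceil m/2\rceil}}{1+s/\nu'_m}.$$

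Then $1/2\le|E_2(s)|\le2$ for $|s|\le\nu_J+a$. Each ratio $\nu'_m/z_{\lceil m/2\rceil}$ lies between $e^{-1/(2L)}$ and $e^{1/(2L)}$. We use the integral bound $\sum_{j\ge1}\log\coth(j\delta)\le\pi^2/(8\delta)$. It shows that the residue of $E_2$ at $-\nu'_m$ has modulus at most

$$3\nu'_me^{M/L}\prod_{m'\ne m}\coth\frac{|m-m'|}{8L}\le Ze^{C_5L},$$

where $C_5$ does not depend on $C_4$. It also shows that

$$\tfrac12|E_2''(z_l)|\ge\frac{e^{-M/L}}{9z_l^2}\prod_{l'\ne l}\tanh^2\frac{|l-l'|}{2L}\ge Z^{-2}e^{-CL}.$$

Fix $C_4$ so large that $2^{-J}Ze^{C_5L}\le1$ for all $L\ge2$. By (B1), the function $R_*=E_1E_2/(E_1(a)E_2(a))$ has the required properties. □

Call a set $I$ of nodes of a forest *closed* if it contains the parent of each of its non-root members. Label its members $1,\dots,k$, and write $Q_I=(Q_i)_{i\in I}$.

*Lemma B2:* Let $I$ be closed, put $N=3n^2k$, and let $4N$ points $z_l>0$ be given. There are numbers $w_{il}\in[0,1]$, independent of the gains and sensors, with the following property. For every stable slow loop, at least $2N$ of the points satisfy

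$$\Big|\sum_{i\in I}w_{il}Q_i(z_l)\Big|\ge e^{-Ck\log2k}\,\|Q_I(z_l)\|.\tag{B2}$$

*Proof:* We use Warren's theorem in the form given in [18]: if $m\ge N$, then $m$ real polynomials of degree at most $d$ in $N$ variables take at most $(8edm/N)^N$ sign vectors in $\{-,0,+\}^m$.

Since $I$ is closed, $Q_I(z_l)$ is a scalar multiple of

$$\mathbf t_l=\bar K_I\,\mathrm{adj}(z_l-F_I)\,\bar L_I,$$

where the subscript denotes restriction to $I$. These matrices have at most $2n^2k+2nk\le N$ free entries, which we treat as independent variables.

Put $d=2(nk+1)$, $N_0=\lceil512edk^2\rceil+1$ and $\eta=(2N_0)^{-k}$. For $\tau\in\{1/N_0,2/N_0,\dots,1\}$, call $(l,\tau)$ *bad* if

$$\Big(\sum_i\tau^{i-1}\mathbf t_{l,i}\Big)^2<\eta^2\|\mathbf t_l\|^2 .$$

For fixed variables and fixed $l$, fewer than $k$ values of $\tau$ are bad. Otherwise $\mathbf t_l\ne0$, and Lagrange interpolation would give $\|\mathbf t_l\|\le k(2N_0)^{k-1}\eta\|\mathbf t_l\|<\|\mathbf t_l\|$.

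Badness is decided by the signs of $4NN_0$ polynomials of degree at most $d$. As the variables range over all real values, at most $(32edN_0)^N$ different sets of bad pairs therefore occur.

Choose the $\tau_l$ independently and uniformly. The probability that one of these sets contains at least $2N$ of the pairs $(l,\tau_l)$ is at most

$$(32edN_0)^N\,2^{4N}(k/N_0)^{2N}=(512edk^2/N_0)^N<1.$$

Fix a choice outside this event, and set $w_{il}=\tau_l^{i-1}$. □

*Proof of (13):* Put $L=2\sqrt\Gamma$. Then $L\ge2$, $h\le L$ and $p\le L^2$.

*Step 1: Covering the forest.* For each $j\ge0$ with $2^j\le h$, let $V_j$ consist of the nodes of depth in $[2^j,2^{j+1})$ and all their ancestors. The level sizes of $V_j$ are nondecreasing up to depth $2^j$. For $j\ge1$, at least half of $V_j$ thus has depth above $2^{j-1}$. Together with $|V_0|\le p$, this gives

$$2^j\le|V_j|\le4\Gamma2^{-j}.$$

List $V_j$ in depth-first preorder, and cut the list into at most $8\Gamma4^{-j}$ segments of length at most $2^j$. Add to each segment the ancestors of its first node. Subtrees are intervals in preorder, so the resulting set is closed. It has at most $3\cdot2^j$ nodes. Call these sets *clusters*. Together they cover the forest.

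Give each cluster of size $k$ its own block of $12n^2k$ consecutive indices $l$, starting with the largest $j$. The clusters from $V_j$ use at most $C\Gamma2^{-j}$ indices. The total number is therefore $M\le C_3L^2$, and the indices of a cluster of size $k$ satisfy $l\le CL^2/k$. Take $R_*$ and $z_l$ from Lemma B1. Since $k\le3h$, these indices satisfy

$$k\log(z_l/a)\le CY,\qquad Y\triangleq L+h\log L.\tag{B3}$$

*Step 2: The sensors.* For each cluster and its indices $l$, take $w_{il}$ from Lemma B2. Put $w_{il}=0$ for nodes $i$ outside that cluster. For $\sigma\ge1$ and $\varrho=c_0\sigma$, define

$$R_i(s)=\varrho R_*(s)\Big(1+\frac1M\sum_{l=1}^Mw_{il}\frac{s-a}{z_l-s}\Big).$$

The poles at the $z_l$ cancel, and the bracket has modulus at most 2 on the negative real axis. Thus $R_i$ is strictly proper, its poles are among those of $R_*$, and its residues have modulus at most $2C\varrho$.

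For each pole, select a corresponding $k>n$ with $|b_k|\ge\beta$, and let $c_{ik}$ be the residue divided by $b_k$. Set $c_{ik}=1$ for $k\le n$, and let all other coefficients vanish. If the constant $c_0$ is small, these sensors satisfy (2).

*Step 3: Bounding the filters.* Suppose these sensors have admissible gains. Then $D$ has degree at most $CL^2$, and

$$D(z_l)=1,\qquad D'(z_l)=\frac{\varrho(z_l-a)R_*''(z_l)}{2M}\sum_iw_{il}Q_i(z_l).$$

By (12) and Lemma B1, $\sigma|\sum_iw_{il}Q_i(z_l)|\le e^{CL}$. For a cluster $I$ of size $k$, (B2) then gives $\sigma\|Q_I(z_l)\|\le e^{CY}$ at no fewer than $m=n(k+1)$ of its points.

Write $Q_i=q_i/d_I$ for $i\in I$, where $d_I$ is the multiple of $\chi_K\det(s-F_I)$ with $d_I(a)=1$. Then $\deg q_i<m=\deg d_I$. Since $d_I$ is Hurwitz,

$$|d_I(z_l)|\le(z_l/a)^m,\qquad |d_I(s)|\ge2^{-m}\quad(|s-a|\le a/2).$$

By (B3), $\sigma|q_i(z_l)|\le e^{CY}$ at the $m$ points above. Interpolate $q_i$ at these points. For $|s-a|\le a/2$ and $l\ne l'$, we have $|s-z_{l'}|\le z_{l'}\le2L|z_l-z_{l'}|$. Each Lagrange basis polynomial is therefore bounded by $(2L)^m$ on this disc.

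It follows that $\sigma|Q_i|\le e^{CY}$ on the disc for every node $i$. Since $\|R_i\|_\infty\le C\sigma$ and $p\le L^2$, we also have $|D|\le e^{CY}$ there.

Finally, $R_i(a)=\varrho c_{i1}$ for all $i$. By (7) and (14), $\sigma\le CY$. The inequality $h\log L\le h\log2h+L$ now yields (13). □
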